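# Minimax Rates for Proxy-Based Approximation of Shapley and Banzhaf Interactions in Tree Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-based estimators fit a tree ensemble to sampled coalitions, read off its interactions, and sometimes add a residual correction. We determine how accurate any estimator can be on *tree games*: ensembles of depth at most $d$ with any number of leaves and total absolute leaf weight at most one. All rates are worst-case query bounds for a fixed interaction order $k$, up to factors polylogarithmic in the number of players $n$ and the budget $m$.

For $d\le m$ and $m\log m\le c_kn^k$, the optimal squared error summed over all interactions is $d^{k-1}/m$ for Shapley and $1/m$ for Banzhaf. An uncorrected proxy attains it. For $d\ge\log_2(2m)$, the optimal largest error is $\min\{d^{k-1}/m,\,m^{-1/k}\}$ for Shapley and $1/m$ for Banzhaf. It is attained by a new correction whose sampling distribution is learned from the residuals. Such adaptivity is necessary. For Shapley values and $d\ge\sqrt m$, linear estimators cannot beat $m^{-1/2}$, the best non-adaptive rate is $m^{-3/4}$, and two rounds of queries reach the optimal $m^{-1}$. Our estimators use an exact search over leaves, whose time is exponential in $d$.

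## 1 Introduction

Explanations of machine learning models are often phrased in terms of a cooperative game $\nu:2^N\to\mathbb R$ on players $N=\{1,\dots,n\}$, such as features or training points. The joint effect of a set $S$ of $k$ players is measured by a *cardinal-probabilistic interaction index* [2],

$$
\phi_S(\nu)=\sum_{T\subseteq N\setminus S}\Big(\int_0^1 p^{|T|}(1-p)^{n-k-|T|}\,d\mu(p)\Big)\Delta_S\nu(T),
\qquad
\Delta_S\nu(T)=\sum_{A\subseteq S}(-1)^{k-|A|}\nu(T\cup A).
$$

Here $\mu$ is a probability measure on $[0,1]$. The uniform measure gives the Shapley interaction index, and the point mass at $1/2$ gives the Banzhaf interaction index. Each value of $\nu$ costs a model evaluation, so the central question is what accuracy $m$ evaluations can buy.

### 1.1 Estimating Interactions with Proxies

SHAP-IQ [3], SVARM-IQ [4] and KernelSHAP-IQ [5] return linear combinations of sampled game values. ProxySPEX [6] and RegressionMSR [7] first fit trees to those values. ProxySHAP, due to Thies et al. [1], extracts the interactions of a fitted ensemble exactly and may correct them by applying maximum sample reuse (MSR) to the residual. It often beats the linear estimators by orders of magnitude.

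Existing guarantees do not account for this gap. Thies et al. bound the MSR variance of one Shapley interaction of order $k\ge2$ by $O(\|\nu\|_\infty^2n^{k-1}/m)$. For large games they recommend correcting only when $m\gg n^{k-1}$. The analyses of probabilistic values in [7, 8] express the error through the residual of a surrogate. Thies et al. also caution that many benchmark games come from tree models, which may favor tree proxies.

This leaves three questions. How much is tree structure worth? When can a correction improve on the proxy? Could a different estimator do substantially better?

### 1.2 Our Contributions

We answer these questions in the minimax sense, for fixed $k$ and up to polylogarithmic factors.

1. **Total error.** If $d\le m$ and $m\log m\le c_kn^k$, an uncorrected tree proxy is optimal for Shapley and Banzhaf interactions among all estimators, including adaptive ones. Beyond $m=n^k$, a correction improves the guarantee by the factor $n^k/m$ (Theorem 3.3).
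2. **Largest error.** We find the optimal adaptive and non-adaptive rates for every index $\mu$ when $d\ge C_km^{1/k}\log m$ (Theorem 3.4). For Shapley and Banzhaf we find them whenever $d\ge\log_2(2m)$, and at every depth when $\binom nk\ge3m\log_2m$ (Theorem 3.5).
3. **A better correction.** Steering a second round of queries by the residuals attains the adaptive rate. For Shapley values of deep tree games, this is polynomially better than every estimator that draws its coalitions in advance, whatever proxy it uses.

## 2 Background

**Tree games.** A *leaf* is a game $\mathbb 1[R\subseteq T\subseteq N\setminus L]$ with $R\cap L=\emptyset$. Its depth is $|R|+|L|$. Define

$$
\mathcal G_d=\Big\{\sum_j c_jg_j:\ \text{each } g_j\text{ is a leaf of depth at most }d,\ \ \sum_j|c_j|\le1\Big\}.
$$

A known weight bound $W$ in place of $1$ multiplies all errors by $W$.

Consider a product game $\prod_{i\in T}\alpha_i\prod_{i\notin T}\beta_i$ with $\alpha_i,\beta_i\in[0,1]$. It is multilinear in its parameters, so it is a convex combination of leaves and the zero game. Hence every interventional game of a depth-$d$ tree model with total absolute leaf weight $W$ lies in $W\mathcal G_d$, for any background distribution. Likewise, the interventional games of a Gaussian-kernel machine with coefficient vector $c$ lie in $\|c\|_1\mathcal G_n$.

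**Interactions at one level.** Let $\mathbb E_p$ and $\mathbb P_p$ refer to a coalition $T$ that contains each player independently with probability $p$. Put $x_i=\mathbb 1[i\in T]$ and $\tau(p)=\min\{p,1-p\}$. Then

$$
\phi_S(\nu)=\int D_S\nu(p)\,d\mu(p),\qquad D_S\nu(p):=\mathbb E_p\,\Delta_S\nu(T\setminus S).
$$

For a leaf $g$,

$$
D_Sg(p)=\mathbb 1[S\subseteq R\cup L]\,(-1)^{|S\cap L|}\,p^{|R\setminus S|}(1-p)^{|L\setminus S|}. \tag{1}
$$

Integrating (1) gives the extraction formula of [1]. It also shows that $|D_S\nu|\le1$ on $\mathcal G_n$.

**Maximum sample reuse.** For $0<p<1$,

$$
D_S\nu(p)=\mathbb E_p[a_S\nu],\qquad a_S(p,T)=\prod_{i\in S}\frac{x_i-p}{p(1-p)}.
$$

The functions $a_S$ are orthogonal under $\mathbb E_p$, with squared norm $(p(1-p))^{-k}$. Thus $\tau(p)\ge1/q$ implies

$$
\mathbb E_p\,a_S^2\le K\quad\text{and}\quad |a_S|\le K,\qquad\text{where }K=(2q)^k. \tag{2}
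$$

**Estimators and errors.** An estimator may be randomized, knows $d$, and sees at most $m$ exact values of $\nu$. It is *non-adaptive* if it chooses all coalitions before seeing any value, as ProxySHAP does. It is *linear* if, in addition, its outputs are linear combinations of these values with coefficients that do not depend on $\nu$. The total error and the largest error are

$$
\mathcal E_2=\mathbb E\sum_{|S|=k}(\hat\phi_S-\phi_S)^2,\qquad
\mathcal E_\infty=\Big(\mathbb E\max_{|S|=k}(\hat\phi_S-\phi_S)^2\Big)^{1/2}.
$$

Let $\mathcal R_{\rm ad}$ be the infimum of $\sup_{\nu\in\mathcal G_d}\mathcal E_\infty$ over all estimators. Let $\mathcal R_{\rm na}$ be the infimum over non-adaptive estimators.

Throughout, $1\le k\le d\le n$, $n\ge2$, and $m\ge C_0\log n$ for a large absolute constant $C_0$. Positive constants $c_k,C_k$ depend only on $k$. We write $A\lesssim B$ for $A\le C_k\log^{C_k}(mn)\,B$, and $A\approx B$ if both directions hold.

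## 3 Optimal Proxy-Based Approximation

As in [1], we use the decomposition $\phi(\nu)=\phi(\hat\nu)+\phi(\nu-\hat\nu)$. We first split the index into a few strata, on each of which (2) applies. Put

$$
q_d(p)=\min\{d,\,1/\tau(p)\}.
$$

Call $f:[1,\infty)\to(0,\infty)$ *moderate* if it is nondecreasing and $f(\lambda q)\le\lambda^{k+1}f(q)$ for all $\lambda\ge1$. All proofs are in Appendix A.

**Lemma 3.1 (Strata).** *There is a set $\mathcal J$ of $O(\log mn)$ strata, each with a weight $w_j\in\mathbb R$, a scale $4\le q_j\lesssim d$, and a probability measure $\pi_j$ on $[1/q_j,1-1/q_j]$, such that:*

*(a) For every leaf $g$ of depth at most $d$ and every $S$,*
$$\Big|\phi_S(g)-\sum_jw_j\int D_Sg\,d\pi_j\Big|\le\frac{\mu\{\tau\le1/d\}}{m}.$$

*(b) For every moderate $f$, we have $\sum_j|w_j|f(q_j)\lesssim\int f(q_d(p))\,d\mu(p)$.*

Let $P_j$ be the joint law of $p\sim\pi_j$ and $T\sim\mathbb P_p$. Put $K_j=(2q_j)^k$ and $s=\lfloor m/(3|\mathcal J|)\rfloor$, so that $s\approx m$.

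### 3.1 Steering the Residual Adjustment

A residual $r$ with small mean square can still give MSR a large variance, because $r^2$ may be concentrated where $a_S^2$ is large. The bound from (2) is then only $K^2\,\mathbb E_Pr^2$. We learn one sampling distribution that removes a factor $K$ for all $S$ at once.

Fix a stratum, drop its index, and suppose $|r|\le2$. Put $e_S=a_S^2/K$ and draw $\omega_1,\dots,\omega_s$ independently from $P$. For $t=1,\dots,s$, define a probability vector $\lambda_t$ on the $k$-sets, a function $\Lambda_t$, and gains $y_{t,S}$ by

$$
\lambda_{t,S}\propto\exp\sum_{u<t}y_{u,S},\qquad
\Lambda_t=1+\sum_S\lambda_{t,S}e_S,\qquad
y_{t,S}=\frac{r(\omega_t)^2\,e_S(\omega_t)}{4K\,\Lambda_t(\omega_t)}. \tag{3}
$$

The *steered distribution* $Q$ has density proportional to $\bar\Lambda=\frac1s\sum_t\Lambda_t$ with respect to $P$. It mixes $P$ with distributions in which the players of one set $S$ are included with probability $1-p$ instead of $p$.

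**Lemma 3.2 (Steering).** *The variables $X_S=a_S\,r\,\frac{dP}{dQ}$ satisfy $\mathbb E_QX_S=\mathbb E_P[a_Sr]$ and $|X_S|\le4K$. Moreover,*

$$
\mathbb E\max_S\mathbb E_QX_S^2\le 8K\,\mathbb E_Pr^2+\frac{32K^2}{s}\ln\binom nk .
$$

### 3.2 The Algorithm

> **Algorithm 1**, with mode *uncorrected*, *fixed* or *steered*.
>
> **Phase 1: fit the proxy.** Evaluate $s$ draws from each $P_j$. Start from $\hat\nu=0$. For $t=0,\dots,m-1$, find the signed leaf $g$ of depth at most $d$ that has the largest inner product with $\nu-\hat\nu$ on the pooled sample, and set $\hat\nu\leftarrow\frac{t}{t+2}\hat\nu+\frac{2}{t+2}g$. Put $r=\nu-\hat\nu$.
>
> **Phase 2: correct each stratum $j$.**
> - If the mode is uncorrected or $K_j>s$, set $\hat\theta_{j,S}=0$.
> - Otherwise let $Q_j=P_j$ (fixed), or learn $Q_j$ by (3) from $s$ new draws (steered). Let $\hat\theta_{j,S}$ be the mean of $a_S\,r\,dP_j/dQ_j$ over $s$ new draws from $Q_j$.
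>
> **Return** $\hat\phi_S=\phi_S(\hat\nu)+\sum_jw_j\hat\theta_{j,S}$ for all $|S|=k$.

The first two modes are non-adaptive. The steered mode needs two rounds, since only the draws from $Q_j$ depend on observed values.

**Computational complexity.** Phase 1 is boosting in its Frank–Wolfe form and produces at most $m$ leaves. Each exact leaf search takes time $m\,n^{O(d)}$. For the Shapley and Banzhaf indices, the other steps take time polynomial in $m$ and $n^k$.

### 3.3 Total Error and the Limits of Adjustment

**Theorem 3.3.** *Let $\Gamma=d^{k-1}$ for the Shapley index and $\Gamma=1$ for the Banzhaf index. For every $\nu\in\mathcal G_d$, Algorithm 1 satisfies*

$$
\mathcal E_2\lesssim\frac{\Gamma}{m}\quad\text{(uncorrected)},\qquad
\mathcal E_2\lesssim\frac{\Gamma}{m}\cdot\frac{n^k}{m}\quad\text{(fixed)}.
$$

*If $d\le m$ and $m\log m\le c_kn^k$, then every estimator has $\mathcal E_2\ge c_k\Gamma/(m\log m)$ on some $\nu\in\mathcal G_d$.*

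For $k\ge2$, the variance bound of [1] is $n^{k-1}/m$ for each Shapley interaction. The proxy achieves $d^{k-1}/m$ for the sum over all $\binom nk$ of them. In the stated range, no correction or adaptive sampling improves its worst case by more than logarithmic factors. This is consistent with the observation in [1] that adjustment stops helping as $n$ grows.

### 3.4 Largest Error and the Value of a Second Round

Define the moderate functions

$$
\psi_{\rm ad}(q)=\min\Big\{1,\ \frac{q^k}{m}\Big\},\qquad
\psi_{\rm na}(q)=\min\Big\{1,\ \sqrt{\frac{q^k}{m}},\ \frac{q^{k+1/2}}{m}\Big\}.
$$

**Theorem 3.4.** *For every index $\mu$ and $\bullet\in\{\mathrm{ad},\mathrm{na}\}$,*

$$
\mathcal R_\bullet\lesssim\int\psi_\bullet(q_d(p))\,d\mu(p).
$$

*The steered mode attains the adaptive bound, and the fixed mode attains the non-adaptive bound. If $d\ge C_km^{1/k}\log m$, both bounds hold with $\approx$.*

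**Theorem 3.5.** *Suppose that $d\ge\log_2(2m)$ or $\binom nk\ge3m\log_2m$. Then the following rates hold with $\approx$ and are attained by the same two modes.*

| Index | $\mathcal R_{\rm na}$ | $\mathcal R_{\rm ad}$ |
|---|---|---|
| Banzhaf, any $k$ | $1/m$ | $1/m$ |
| Shapley, $k=1$ | $\min\{\sqrt d/m,\ m^{-3/4}\}$ | $1/m$ |
| Shapley, $k\ge2$ | $\min\{d^{k-1/2}/m,\ d^{k/2-1}/\sqrt m,\ m^{-1/k}\}$ | $\min\{d^{k-1}/m,\ m^{-1/k}\}$ |

Banzhaf interactions and Shapley values of tree games can therefore be estimated to accuracy $\varepsilon$ from about $1/\varepsilon$ evaluations, at any depth. Shapley interactions of order $k\ge2$ behave differently: for deep trees they require about $\varepsilon^{-k}$ evaluations.

### 3.5 Linear Estimators and General Games

Linear estimators include those of [3, 4, 5], permutation sampling, and the linear proxy of [1].

**Proposition 3.6.** *Every linear estimator has $\mathcal E_2\ge1-m/\binom nk$ on some game in $\mathcal G_k$. For the Shapley and Banzhaf indices, if $\binom{\lfloor(n-k)/2\rfloor}{\ell}\ge2m$, it also has*

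$$
\mathcal E_\infty\ge\frac{8^{-\ell}}{(4\ell+2)\sqrt m}
$$

*on some game in $\mathcal G_{k+2\ell}$.*

For Shapley values with $d\ge\sqrt m$ and $m$ large, we may take $\ell=3$. Together with Theorem 3.5, this gives the three exponents $1/2$, $3/4$ and $1$ in the abstract.

Finally, the steered mode remains accurate for games that are not tree games.

**Corollary 3.7.** *Consider Shapley values, or Banzhaf interactions of order $k$. Run the steered mode with $d=n$ on any game with $|\nu|\le1$. Then*

$$
\mathcal E_\infty\lesssim\frac{\sigma}{\sqrt m}+\frac1m,\qquad
\sigma^2=\min_{g\in\mathcal G_n}\frac1{|\mathcal J|}\sum_j\mathbb E_{P_j}(\nu-g)^2 .
$$

## 4 Conclusion

On tree games, the value of a residual correction depends on the error measure. In total error, a proxy alone is minimax optimal for budgets between $d$ and roughly $n^k$. In largest error, a corrected proxy is optimal under the conditions of Theorem 3.5. For Shapley values of deep trees, reaching that optimum requires choosing coalitions adaptively.

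**Limitations and future work.** The bounds concern worst-case absolute error, so a correction may help earlier on particular games. The hidden logarithms make the dependence on $d$ informative only beyond polylogarithmic depth. Algorithm 1 uses known bounds on depth and weight, separate batches, and exact leaf search. We do not analyze greedy XGBoost or the reuse of fitting samples, and we report no experiments. Two questions remain open: whether $\Gamma n^k/m^2$ is optimal for $m\gg n^k$, and which rates are attainable in polynomial time at large depth.

## Appendix A: Proofs

We use three known results.

**(F1) Optimistic rates** [9, Theorem 1, applied to the squared loss]. Let $\nu$ and all functions in a class $\mathcal H$ be bounded by $1$. Let $\|\cdot\|_s$ be the empirical $L^2$ norm of $s\ge2$ independent draws from $P$. With probability at least $1-\delta$, every $g\in\mathcal H$ satisfies

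$$
\|\nu-g\|_P^2\le2\|\nu-g\|_s^2+C\Big(\mathrm{Rad}_s(\mathcal H)^2\log^3s+\frac{\log(2/\delta)}{s}\Big).
$$

Here $\mathrm{Rad}_s$ is the worst-case Rademacher complexity. For the absolute convex hull of $M$ functions bounded by $1$, Massart's lemma gives $\mathrm{Rad}_s^2\le2\ln(2M)/s$.

**(F2) Frank–Wolfe** [10, Theorem 1, with curvature at most $8$]. If $|\nu|\le1$, the pooled empirical mean squared error after Phase 1 exceeds its minimum over $\mathcal G_d$ by at most $16/m$.

**(F3) Bernstein's inequality with a union bound.** Suppose $M$ random variables are bounded by $b$ and have second moments at most $v$. Average each over $s$ independent draws. The expected largest squared deviation from the means is $O\big(v\log(2M)/s+b^2\log^2(2M)/s^2\big)$.

For a power of two $q\ge4$, define the band $I_q=\{p:\ 1/q<\tau(p)\le2/q\}$. We often use the inequality $(1-p)^{1/p}\ge1/4$ for $0<p\le1/2$.

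### A.1 Proof of Lemma 3.1

Let $q_0$ be the least power of two with $q_0\ge\max\{4,d\}$, so that $q_0\le4d$. Each band $I_q$ with $q\le q_0$ becomes a stratum with weight $\mu(I_q)$, scale $q$, and measure $\mu(\cdot\mid I_q)$. Strata of weight zero are omitted. The bands cause no error in (a). They satisfy (b) because $q_d(p)\ge q/4$ on $I_q$.

It remains to treat $E=[0,1/q_0]$ and its mirror image, which is handled in the same way. Let $J=O(\log m)$ be the least integer with $J!\ge2^Jm$. Interpolate on $E$ at the Chebyshev nodes

$$
p_i=\frac1{q_0}\sin^2\frac{(2i-1)\pi}{4J}\ \ge\ \frac1{4J^2q_0},\qquad i=1,\dots,J.
$$

Node $p_i$ becomes a stratum with measure $\delta_{p_i}$ and scale $4J^2q_0$. Its weight is the $\mu$-integral over $E$ of its Lagrange polynomial. The Lebesgue constant of these nodes is at most $1+\ln J$, so their absolute weights sum to at most $(1+\ln J)\mu(E)$. Since $q_d=d$ on $E$, part (b) follows.

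By (1), $D_Sg$ is zero or a signed product of at most $d$ factors $p$ and $1-p$. Its $J$-th derivative is therefore at most $d^J$ in absolute value on $[0,1]$. The interpolation error on $E$ is at most $d^Jq_0^{-J}/J!\le1/m$. Integrating gives (a). ∎

### A.2 Proof of Lemma 3.2

By (2), $0\le e_S\le K$ and $\mathbb E_Pe_S\le1$. Hence $y_{t,S}\in[0,1]$ and $Z:=\mathbb E_P\bar\Lambda\in[1,2]$. The first two claims follow from $dP/dQ=Z/\bar\Lambda\le2$.

Write $H=\ln\binom nk$. The definition of $\Lambda_t$ gives $\sum_S\lambda_{t,S}y_{t,S}\le r(\omega_t)^2/(4K)$. Since $e^y\le1+2y$ on $[0,1]$, step $t$ multiplies the potential $\sum_S\exp\sum_{u<t}y_{u,S}$ by at most $\exp(r(\omega_t)^2/(2K))$. Therefore

$$
\max_S\sum_ty_{t,S}\le H+\frac1{2K}\sum_tr(\omega_t)^2 .
$$

The conditional mean of $y_{t,S}$ given the past is $\bar y_{t,S}=\mathbb E_P[r^2e_S/\Lambda_t]/(4K)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp\sum_t(\bar y_{t,S}/2-y_{t,S})\le1$ for every $S$. Summing over $S$ and applying Jensen's inequality gives

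$$
\mathbb E\max_S\sum_t(\bar y_{t,S}/2-y_{t,S})\le H.
$$

Together, the two displays yield $\mathbb E\max_S\sum_t\bar y_{t,S}\le4H+s\,\mathbb E_Pr^2/K$. By convexity of $u\mapsto1/u$,

$$
\mathbb E_QX_S^2=ZK\,\mathbb E_P\frac{r^2e_S}{\bar\Lambda}\le\frac{8K^2}{s}\sum_t\bar y_{t,S}.
$$

Taking the maximum over $S$ and then expectations proves the lemma. ∎

### A.3 Accuracy of the Proxy

**Lemma A.1.** *Let $|\nu|\le1$, and let $\sigma^2$ be the minimum of $|\mathcal J|^{-1}\sum_j\mathbb E_{P_j}(\nu-g)^2$ over $g\in\mathcal G_d$. After Phase 1, every stratum satisfies*

$$
\mathbb E\|r\|_{P_j}^2\lesssim\sigma^2+q_j/m.
$$

*Proof.* Fix a stratum with law $P$, scale $q$ and empirical norm $\|\cdot\|_s$. By (F2),

$$
\mathbb E\|r\|_s^2\le|\mathcal J|\,(\sigma^2+16/m).
$$

Put $d'=\lceil q\ln s\rceil$. Write $\hat\nu=g'+g''$, where $g'$ collects the leaves of depth at most $d'$.

Every deeper leaf is pointwise at most some leaf of depth exactly $d'$. Such a leaf has probability at most $(1-1/q)^{d'}\le1/s$. The number $Y$ of draws that reach it thus satisfies $\mathbb Ee^Y\le e^{e-1}$. There are at most $(2n)^{d'}$ such leaves, so their largest count $Y^*$ has $\mathbb EY^*\le2+d'\ln(2n)\lesssim q$. The triangle inequality over leaves gives

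$$
\|g''\|_P^2\le1/s,\qquad\|g''\|_s^2\le Y^*/s.
$$

The function $g'$ lies in the absolute convex hull of at most $(2n+1)^{d'}$ leaves. Integrating (F1) over $\delta$ gives

$$
\mathbb E\|\nu-g'\|_P^2\lesssim\mathbb E\|\nu-g'\|_s^2+q/s.
$$

Now use $\nu-g'=r+g''$ and the triangle inequality in both norms. ∎

### A.4 Upper Bounds

Put $\theta_{j,S}=\mathbb E_{P_j}[a_Sr]$ and $\varepsilon_S=\phi_S(r)-\sum_jw_j\theta_{j,S}$. Then

$$
\hat\phi_S-\phi_S(\nu)=\sum_jw_j(\hat\theta_{j,S}-\theta_{j,S})-\varepsilon_S. \tag{4}
$$

We bound the root mean square error of each stratum. We then sum these bounds using Minkowski's inequality and Lemma 3.1(b). For $\nu\in\mathcal G_d$ we have $r\in2\mathcal G_d$, and Lemma A.1 applies with $\sigma=0$.

**Upper bounds in Theorem 3.3.** A leaf contributes to at most $d^k$ sets $S$. Lemma 3.1(a) therefore gives $\|\varepsilon\|_2\le2d^{k/2}\mu\{\tau\le1/d\}/m$. For both indices, this implies $\|\varepsilon\|_2^2\le C_k\Gamma/m^2$.

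By Jensen's and Bessel's inequalities, $\sum_S\theta_{j,S}^2\le K_j\|r\|_{P_j}^2$. An uncorrected stratum thus has total error $\lesssim q_j^{k+1}/m$.

A stratum corrected in the fixed mode has total error at most $s^{-1}\,\mathbb E\,\mathbb E_{P_j}[r^2\sum_Sa_S^2]$. By symmetry, consider $p\le1/2$. Then

$$
\sum_Sa_S^2\le\big(|T|/p^2+4n\big)^k .
$$

Since $\mathbb E_pe^{|T|}\le e^{2np}$, we have $|T|\le2np+\ln(K_js)$ except with probability $1/(K_js)$. On this event $\sum_Sa_S^2\lesssim(nq_j)^k$, because $q_j\lesssim n$. The exceptional event contributes at most $4n^kK_j/s$ to the inner expectation. The total error of the stratum is therefore $\lesssim(n^k/m)\,q_j^{k+1}/m$. This bound also covers strata skipped because $K_j>s$, since then $n^k/m\gtrsim1$.

Both claims now follow from $\int q_d(p)^{(k+1)/2}\,d\mu\lesssim\sqrt\Gamma$. ∎

**Upper bounds in Theorem 3.4.** We have $|\varepsilon_S|\le2/m$, and both functions $\psi_\bullet$ are at least $1/m$. A stratum with $K_j>s$ has error at most $2\lesssim\psi_\bullet(q_j)$. Now let $K_j\le s$.

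In the fixed mode, the summands are bounded by $2K_j$. Their second moments are at most $\min\{4K_j,\ K_j^2\|r\|_{P_j}^2\}$. By (F3) and Lemma A.1, the largest error in the stratum is

$$
\lesssim\min\Big\{\sqrt{K_j/s},\ \frac{K_j\sqrt{q_j}}{s}\Big\}+\frac{K_j}{s}\ \lesssim\ \psi_{\rm na}(q_j).
$$

In the steered mode, Lemma 3.2, Lemma A.1 and (F3) bound its square by

$$
\lesssim\frac{K_j}{s}\Big(\sigma^2+\frac{q_j}{m}\Big)+\frac{K_j^2}{s^2}. \tag{5}
$$

Since $\sigma=0$ and $q_j\le K_j$, this is $\lesssim\psi_{\rm ad}(q_j)^2$. ∎

**Proof of Corollary 3.7.** For any game, $\frac{d}{dp}D_Sr=\sum_{i\notin S}D_{S\cup\{i\}}r$. As $|r|\le2$, the $J$-th derivative of $D_Sr$ is bounded by $n^J2^{J+k+1}$. The interpolation in A.1 with $d=n$ thus gives $|\varepsilon_S|\le2^{k+1}/m$.

By (5), a corrected stratum has error $\lesssim K_j(\sigma/\sqrt m+1/m)$. The same holds for a skipped stratum, because $|\theta_{j,S}|\le2^{k+1}$ and $K_j>s$. For the indices in question, $\sum_j|w_j|K_j\lesssim\int q_n(p)^k\,d\mu\lesssim1$. Apply (4). ∎

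### A.5 Lower Bound in Theorem 3.3

For Shapley, let $q$ be the largest power of two with $q\le\max\{1,d/(2k)\}$. For Banzhaf, let $q=1$. Taking $c_k$ small ensures $n\ge2k$. In both cases $kq\le d$ and $2kq\le n$.

Form $k$ disjoint groups of players. Each group has $b=\lfloor n/(2kq)\rfloor$ blocks, and each block consists of $q$ ordered pairs of players. Note that $bq\ge n/(4k)$.

For a block and $u\in\{\pm1\}^q$, let $L(u)$ contain the first player of pair $i$ if $u_i=1$, and the second player otherwise. Put

$$
f_u(T)=\mathbb 1[T\cap L(u)=\emptyset]-\mathbb 1[T\cap L(-u)=\emptyset].
$$

Choose one block in each group and let $F=f_{u^1}\cdots f_{u^k}$. This game is a signed sum of $2^k$ leaves of depth $kq$, and it takes values in $\{0,\pm1\}$.

Consider only the sets $S$ that contain one first player from each group. By (1), the interactions of $F$ on these sets form the tensor $(-1)^k\beta\,u^1\otimes\dots\otimes u^k$, supported on the chosen blocks. Here $\beta=\int(1-p)^{k(q-1)}d\mu$. Thus $\beta\ge1/(kq)$ for Shapley and $\beta=1$ for Banzhaf.

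A *slot* is a choice of the $k$ blocks and of rows $u^1,\dots,u^{k-1}$ of a $q\times q$ Hadamard matrix. There are $(bq)^k/q$ slots. Select $M=\lceil Cm\log m/q\rceil$ of them, for a large absolute constant $C$. Since $q\le m$, we have $Mq\le(C+1)m\log m$, so the hypothesis leaves enough slots.

For $\xi\in\{\pm1\}^{M\times q}$, use row $j$ of $\xi$ as $u^k$ in slot $j$, and call the resulting game $F_j$. Set

$$
\nu_\xi=\frac1{2^kM}\sum_{j=1}^MF_j\ \in\ \mathcal G_d .
$$

The $Mq$ entries of $\xi$ multiply mutually orthogonal tensors of squared norm $q^{k-1}$. By the Gilbert–Varshamov bound, there are at least $e^{Mq/8}$ choices of $\xi$ at pairwise Hamming distance at least $Mq/4$. Their interaction vectors have pairwise squared distance at least

$$
\rho^2=\frac{4^{-k}\beta^2q^k}{M}\ \ge\ \frac{c_k\Gamma}{m\log m}.
$$

Each query has at most $2M+1$ possible answers. For a fixed random seed, an estimator thus has at most $(2M+1)^m\le\frac12e^{Mq/8}$ possible outputs. Each output is at distance less than $\rho/2$ from at most one of the vectors. The average squared error over these games is therefore at least $\rho^2/8$. ∎

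### A.6 Lower Bounds in Theorem 3.4

**Lemma A.2.** *Suppose $\mathcal G_d$ contains $2m$ games with pairwise disjoint supports, each having an interaction of absolute value at least $\alpha$. Then $\mathcal R_{\rm ad}\ge\alpha/\sqrt2$.*

*Proof.* Run the estimator on the zero game. It meets at most $m$ supports, so the support of some game $g$ is missed with probability at least $1/2$. On that event, the estimator returns the same output for $g$ and $-g$. Its mean squared error, averaged over the two signs, is at least $\alpha^2/2$. ∎

We next pack many disjoint supports into one band while losing only logarithmic factors of probability. Complementing coalitions preserves $\mathcal G_d$ and reflects $\mu$, up to the sign of the index. We may therefore assume that the lower half $(1/q,2/q]$ of $I_q$ carries at least half of its mass. Put $\kappa=k+5+\log_2(2m)$.

**Lemma A.3.** *Let $q\ge4$ be a power of two, and let $1\le M\le2m$ be an integer. On at most $(\kappa-1)q$ players, there are at least $q^kM$ indicator games with pairwise disjoint supports, each a difference of two leaves. Every such game $\eta$ has a $k$-set $S$ with $D_S\eta\ge0$ on $[0,1]$ and*

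$$
\int_{(1/q,\,2/q]}D_S\eta\,d\mu\ \ge\ \frac{\alpha}{M},\qquad\alpha=\frac{c_k\,\mu(I_q)}{\log^{3/2}m}.
$$

*Proof.* Choose a subinterval $I\subseteq(1/q,2/q]$ of length at most $1/(q\log_22m)$ with $\mu(I)\ge c\,\mu(I_q)/\log m$. Fix $p_0\in I$.

*Step 1: a coarse packing.* For $i\ge0$, let $t_i=\lceil i/p_0\rceil\le iq$ and $\beta_i=\binom{t_i}{i}\ge2^i$. Then

$$
\frac{\beta_{i+1}}{\beta_i}=\frac{t_{i+1}}{i+1}\prod_{u=t_i+1}^{t_{i+1}-1}\frac{u}{u-i}\le q\,(1-p_0)^{-1/p_0}\le4q.
$$

Take the largest $i$ with $\beta_i\le M$, so that $i\le\log_22m$. Let $U$ be a pool of $t_i$ players. Consider the $\beta_i$ disjoint events $T\cap U=R$ with $|R|=i$.

The distribution $\mathrm{Bin}(t_i,p_0)$ has mode $\lfloor(t_i+1)p_0\rfloor=i$ and variance at most $i+1$. By Chebyshev's inequality, its mode has probability at least $c/\sqrt{i+1}$. Each event thus has probability at least $c/(\beta_i\sqrt{\log m})$ at $p_0$. On $I$, the logarithmic derivative of $p^i(1-p)^{t_i-i}$ is at most $2iq$ in absolute value. The same bound therefore holds on all of $I$, up to a factor $e^2$.

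*Step 2: refinement.* Put $b=\lceil M/\beta_i\rceil$. Then $b\le4q$ and $M\le b\beta_i\le2M$. Take a new pool $V$ consisting of blocks $V_1,\dots,V_b$, each of size $\lfloor4q/b\rfloor\ge2q/b$.

The events $\emptyset\ne T\cap V\subseteq V_j$ are disjoint. For $p\in I$, each has probability at least $|V_j|\,p\,(1-p)^{4q}\ge c/b$. Its indicator is

$$
\mathbb 1[T\cap(V\setminus V_j)=\emptyset]-\mathbb 1[T\cap V=\emptyset].
$$

Intersecting with the events of Step 1 gives at least $M$ disjoint events $F$. Each satisfies $\mathbb P_p(F)\ge c/(M\sqrt{\log m})$ on $I$.

*Step 3: the interaction.* Take $k$ further pools of $q$ players each, with union $A$. For each of the $q^k$ sets $S$ containing one player per pool, and each event $F$, let

$$
\eta(T)=\mathbb 1[T\cap A=S]\,\mathbb 1_F(T).
$$

Then $D_S\eta(p)=(1-p)^{k(q-1)}\,\mathbb P_p(F)\ge0$. On $I$, the first factor is at least $16^{-k}$. Integrating over $I$ proves the lemma. ∎

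**Proposition A.4.** *If $q\ge4$ is a power of two and $\kappa q\le d$, then $\mathcal R_\bullet\gtrsim\mu(I_q)\,\psi_\bullet(q)$ for $\bullet\in\{\mathrm{ad},\mathrm{na}\}$.*

*Proof.* Put $z=m/q^k$. For the adaptive bound, use Lemma A.3 with $M=\lceil2z\rceil$ and apply Lemma A.2 to the games $\eta/2$.

If $z<1$ or $q<288$, then $\psi_{\rm na}(q)\le17\psi_{\rm ad}(q)$, and the non-adaptive bound follows. Otherwise put

$$
h=\min\{z,\ q/288\}\ge1,\qquad M=\lceil z/h\rceil\le 2z/h,\qquad\delta=\frac1{4\sqrt h}.
$$

Fix a non-adaptive estimator. Among the games of Lemma A.3, some $\eta$ receives at most $m/(q^kM)\le h$ queries in its support in expectation. Take a new pool $Y$ of $q$ players. For $L\subseteq Y$, define

$$
\nu_L(T)=\tfrac12\,\eta(T)\,\mathbb 1[T\cap L=\emptyset]\ \in\ \mathcal G_d.
$$

Its interaction on $S$ equals $\Phi(|L|)$, where $\Phi(j)=\frac12\int D_S\eta(p)(1-p)^j\,d\mu$. For $0\le j<q$,

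$$
\Phi(j)-\Phi(j+1)=\frac12\int D_S\eta(p)\,p\,(1-p)^j\,d\mu\ \ge\ \frac{\alpha}{32\,qM}. \tag{6}
$$

Compare two priors, under which each player of $Y$ belongs to $L$ independently with probability $1/2$ and $1/2+\delta$, respectively.

Queries outside the support of $\eta$ return zero. A query $T$ inside it can be answered by inspecting the players of $T\cap Y$ in order until a member of $L$ is found. Under the first prior, this reveals at most two new membership bits per query in expectation, hence at most $2h$ in total. By the chain rule, the Kullback–Leibler divergence between the two laws of the seed and the revealed bits is at most

$$
2h\cdot\big(-\tfrac12\ln(1-4\delta^2)\big)\le8h\delta^2=\tfrac12 .
$$

By Pinsker's inequality, the two error probabilities of any test between the priors sum to at least $1/2$.

By Chebyshev's inequality, $|L|$ is within $\delta q/3$ of its mean under either prior, except with probability $36h/q\le1/8$. The two typical ranges are $\delta q/3$ apart. By (6), the corresponding interaction values are at least $\rho=\alpha\delta/(96M)$ apart.

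Threshold the estimate midway between these two ranges of values. This test errs only if $|L|$ is atypical or the estimate is off by at least $\rho/2$. Under one of the priors, the latter event therefore has probability at least $1/8$. Finally,

$$
\rho\ \ge\ c\,\alpha\,\frac{\sqrt h}{z}\ \ge\ c'\alpha\,\psi_{\rm na}(q).\qquad∎
$$

**Completion of Theorem 3.4.** Let $q_*$ be the least power of two with $q_*\ge\max\{4,m^{1/k}\}$. The hypothesis on $d$ gives $\kappa q_*\le d$ and $2kq_*\le d$. Proposition A.4 covers each of the $O(\log m)$ bands with $q\le q_*$, since $\psi_\bullet(q_d(p))\le\psi_\bullet(q)$ on $I_q$.

For the remaining set $\{\tau\le1/q_*\}$, assume again that its lower half is the heavier one. Take $k$ pools of $2q_*$ players, with union $A$. The leaves $\mathbb 1[T\cap A=S]$, where $S$ contains one player per pool, have disjoint supports. There are $(2q_*)^k\ge2m$ of them. Each has $D_S=(1-p)^{k(2q_*-1)}$, which is at least $16^{-k}$ for $p\le1/q_*$. Lemma A.2 gives

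$$
\mathcal R_{\rm na}\ge\mathcal R_{\rm ad}\ge c_k\,\mu\{\tau\le1/q_*\}.
$$

Averaging these $O(\log m)$ lower bounds proves the theorem. ∎

### A.7 Proof of Theorem 3.5

*Step 1: both indices have $\mathcal R_{\rm ad}\gtrsim1/m$.* Suppose first that $d\ge\log_22m$. Fix $t=\max\{k,\lceil\log_22m\rceil\}$ players and consider the $2^t$ leaves that specify all of them. By (1), each has an interaction of absolute value at least $2^{-t}/(t+1)$. Apply Lemma A.2.

Otherwise, fix $M=\lceil3m\log_2m\rceil$ distinct $k$-sets. For $\xi\in\{0,1\}^M$, the game $M^{-1}\sum_S\xi_S\mathbb 1[S\subseteq T]$ lies in $\mathcal G_k$ and has $\phi_S=\xi_S/M$. For a fixed seed there are at most $(M+1)^m\le m^{2m}\le2^{M-1}$ transcripts. The largest error is thus at least $1/(2M)$ for at least half of the vectors $\xi$.

For Banzhaf, $q_d(1/2)\le2$, so Theorem 3.4 gives the matching upper bound.

*Step 2: Shapley.* Put $\Psi_\bullet=\max_{1\le q\le d}\psi_\bullet(q)/q$. Theorem 3.4 gives

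$$
\mathcal R_\bullet\lesssim\Psi_\bullet\int_0^1q_d(p)\,dp\lesssim\Psi_\bullet.
$$

Conversely, let $q$ attain the maximum. If $q\le8\kappa$, then $\Psi_\bullet\lesssim1/m$ and Step 1 applies. Otherwise choose a power of two $q'\in[q/(2\kappa),q/\kappa]$. Since $\mu(I_{q'})=2/q'$ and $\psi_\bullet$ is moderate, Proposition A.4 gives $\mathcal R_\bullet\gtrsim\psi_\bullet(q')/q'\gtrsim\Psi_\bullet$.

It remains to evaluate $\Psi_\bullet$. The function $\psi_\bullet(q)/q$ is nondecreasing up to a turning point and nonincreasing afterwards. In the non-adaptive case with $k=1$, the turning point is $\sqrt m$ and the value there is $m^{-3/4}$. In all other cases it is $m^{1/k}$, with value $m^{-1/k}$. Evaluating at the smaller of $d$ and the turning point gives the table. ∎

### A.8 Proof of Proposition 3.6

The games $\mathbb 1[S\subseteq T]$ with $|S|=k$ have the standard basis vectors as their interaction vectors. For a fixed seed, the matrix of their linear estimates has rank at most $m$. Its squared Frobenius distance from the identity is therefore at least $\binom nk-m$. Averaging over games and seeds proves the first claim.

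For the second claim, fix $S$ and arrange the other players in disjoint pairs. For a set $A$ of $\ell$ pairs, put $g_A=\prod_{(i,i')\in A}(x_i-x_{i'})$. Choose $2m$ such sets, and for $A,B$ among them define

$$
\nu_{A,B}=4^{-\ell}\,\mathbb 1[S\subseteq T]\,g_A\,g_B.
$$

Expanding the product shows that $\nu_{A,B}\in\mathcal G_{k+2\ell}$. Independence of the pairs under $\mathbb E_p$ gives

$$
\phi_S(\nu_{A,B})=\gamma\,\mathbb 1[A=B],\qquad\gamma=\int\Big(\frac{p(1-p)}2\Big)^\ell d\mu\ \ge\ \frac{8^{-\ell}}{2\ell+1}.
$$

Each queried coalition contributes a matrix of rank at most one to $\big(\hat\phi_S(\nu_{A,B})\big)_{A,B}$. This $2m\times2m$ matrix thus has squared Frobenius distance at least $m\gamma^2$ from $\gamma I$. Some entry has mean squared error at least $\gamma^2/(4m)$. ∎

## Appendix B: Additional Related Work

Beating the Monte Carlo rate by integrating an approximation exactly and sampling the remainder goes back to Bakhvalov [11]. The steered distribution combines defensive mixture sampling [12] with multiplicative weights [13]. Heinrich [14] showed, for parametric integration, that adaptivity can improve randomized rates for linear problems polynomially. Theorem 3.5 exhibits this effect for Shapley values.

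The lower bounds build on classical arguments: hiding a subcube [15], counting answers as in coin weighing [16], and rank bounds for quadrature [17]. The constructions in A.5 and A.6 tailor the first two to a given depth and index.

Among work on explanations, Uribarri and Matakos [18] bound the number of evaluations needed for *exact* Shapley values and interactions of games of bounded order. Kang et al. [19] recover games with a sparse Möbius transform. The class $\mathcal G_d$ requires no sparsity, and a single leaf of depth $d$ can have $2^d$ nonzero Möbius and Fourier coefficients.
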